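# A Rationality Threshold for Value-Based Policy Teaching

Claude

*Autonomous unpublished manuscript*

## Abstract

An interested party who pays an agent to change its behavior often has to find the right payments by trial. In a Markov Decision Process with $n$ states and capped payments on states, the method of Zhang and Parkes (2008) matches the best policy teachable with slack $\epsilon$ within $(1/\epsilon)^{O(n)}$ rounds. We study how far this can be improved when the discount factor and reward bounds are fixed. Suppose the agent's whole policy is observed and is within $\delta\le\epsilon/2$ of optimal at every state. We find a threshold at $\delta=\Theta(\epsilon^2)$. Below it, a number of rounds polynomial in the size of the MDP and in $1/\epsilon$ suffices, given unrestricted computation. Above it, every method needs $(\delta/\epsilon^2)^{\Omega(n)}$ rounds on some MDPs with $O(1/\epsilon)$ actions per state. This is tight up to the constant in the exponent and a polynomial factor. For perfectly rational agents we prove worst-case lower bounds of $(1/\epsilon)^{\Omega(n)}$ for the Zhang–Parkes method under every elicitation heuristic, and for every method that observes only the states the agent visits.

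## Introduction

A city that wants fewer cars on the road can discount bus fares and watch what commuters do. An employer can adjust a bonus and see how staff divide their time. Neither knows the preferences it is working against, and each trial may take weeks, so the number of trials matters. Nor can either expect exact optimization: a commuter may ignore a saving of a few cents.

Zhang and Parkes (2008) model such problems as *value-based policy teaching*. An interested party attaches limited payments to the states of a Markov Decision Process (MDP) whose reward is known only to the agent. It aims to do as well as the best policy that it could make optimal for the agent by a margin of $\epsilon$. Their method guesses a reward consistent with past behavior, posts the payments that the guess suggests, and repeats. A pigeonhole argument proves convergence, with a bound that is exponential in the number of states $n$. Their experiments take far fewer rounds, which suggests that a better analysis or heuristic might remove the exponential.

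In this paper we show that neither can. A different method does remove it, but only if the agent is much more precise than the margin $\epsilon$ would suggest. Call an agent *$\delta$-rational* if its policy loses at most $\delta$ at every state. Any $\delta<\epsilon$ is harmless when the reward is known, and the pigeonhole argument tolerates $\delta\le\epsilon/2$. Fast elicitation, however, requires $\delta=O(\epsilon^2)$.

The table gives our worst-case bounds. The discount factor and reward bounds are fixed, and each state has $O(1/\epsilon)$ actions. The constants $c_1<c_2$ depend on the fixed parameters, and "poly" means polynomial in $n$ and $1/\epsilon$. We count rounds, not computation.

| Agent | Method | Rounds |
|---|---|---|
| $0\le\delta\le c_1\epsilon^2$ | ours | poly |
| $c_2\epsilon^2\le\delta\le\epsilon/2$ | best possible | at least $(\delta/\epsilon^2)^{\Omega(n)}$, at most $\text{poly}\cdot(\delta/\epsilon^2)^{O(n)}$ |
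| $\delta=0$ | Zhang–Parkes, any heuristic | $(1/\epsilon)^{\Omega(n)}$ |
| $\delta=0$ | any that sees only visited states | $(1/\epsilon)^{\Omega(n)}$ |

In particular, at $\delta=\epsilon/2$ no method improves on the pigeonhole bound by more than a constant factor in the exponent.

The square arises as follows. An agent that chooses an effort level at roughly quadratic cost loses only about $\lambda^2$ by ignoring a change of size $\lambda$ in its return to effort. Preferences of size $\sqrt\delta$ can therefore be invisible in its choice of effort. They still affect, to first order, whether it takes the job at all. When $\sqrt\delta$ is well above $\epsilon$, the interested party must guess many such preferences at once. Conversely, we show that in any MDP the cost of an action that has been observed can be measured to within $O(\sqrt\delta)$.

### Related Work

Zhang, Parkes, and Chen (2009) obtain logarithmic convergence when the target policy is specified in advance. Zhang, Chen, and Parkes (2009) give conditions for logarithmic convergence in a general model of environment design. Ben-Porat et al. (2024) give approximation algorithms for a value-based problem with known rewards. Zhang et al. (2025) learn the utilities of inexact agents in normal-form games, using payments large enough to induce any action. Our lower bounds rely on payments being capped. We know of no earlier exponential lower bound on rounds for value-based policy teaching.

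Exponential lower bounds are known for learning in Stackelberg games (Peng et al. 2019). The closest to ours is that of Zhao et al. (2023), whose follower reveals nothing unless the leader nearly guesses a hidden vector. We use the same principle. The difficulty is to realize it in an explicit MDP in which every state can be paid and every decision is observed. Theorem 2 shows that this is impossible with an exact agent.

Approximate best responses arise as models of forward-looking agents (Haghtalab et al. 2022) and of learning agents (Lin and Chen 2025). The latter work finds square-root losses in the principal's utility. Small errors also cause exponential lower bounds in misspecified linear models (Du et al. 2020; Lattimore, Szepesvári, and Weisz 2020). The threshold there scales with the square root of the dimension, whereas ours does not depend on the number of states.

Our upper bound uses three known ideas: recovering payoffs by integrating choices (Milgrom and Segal 2002), potential-based shaping (Ng, Harada, and Russell 1999), and restarting whenever a new action is discovered (Bacchiocchi et al. 2024).

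## Problem Definition

An *environment* has a set $S$ of $n$ states, a start state, transition probabilities $P$, and a discount factor $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$. Each state has its own finite set of actions, with a single action at absorbing states, and there are $m$ state-action pairs in all. Policies are deterministic and stationary. For a reward $r:S\to\mathbb R$, let

$$V_r^\pi=(I-\gamma P_\pi)^{-1}r,\qquad Q_r^\pi(s,a)=r(s)+\gamma P_{s,a}V_r^\pi,$$

and let $V_r^*$ be the optimal value function.

The interested party knows the environment, its own reward $G$, and its budget $D_{max}\ge0$. Of the agent's reward $R$ it knows only that $\|R\|_\infty\le R_{max}$. We normalize the cap on payments to one, so an *incentive* is a vector $\Delta\in[0,1]^S$.

**Definition 1.** An incentive $\Delta$ is *admissible* for $\pi$ if $V_\Delta^\pi(start)\le D_{max}$. A policy $\pi$ is *$\epsilon$-strict* for $r$ if $Q_r^\pi(s,a)\le V_r^\pi(s)-\epsilon$ whenever $a\ne\pi(s)$. Let $OPT_\epsilon$ be the largest $V_G^\pi(start)$ over pairs $(\Delta,\pi)$ such that $\Delta$ is admissible for $\pi$ and $\pi$ is $\epsilon$-strict for $R+\Delta$. If there is no such pair, $OPT_\epsilon=-\infty$.

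An $\epsilon$-strict policy is optimal, and any policy that differs from it at $s$ loses at least $\epsilon$ at $s$.

**Definition 2.** A policy $\pi$ is *$\delta$-optimal* for $r$ if $V_r^\pi(s)\ge V_r^*(s)-\delta$ for all $s$. A *$\delta$-rational* agent answers each incentive $\Delta$ with some policy that is $\delta$-optimal for $R+\Delta$.

**Definition 3.** *Value-based policy teaching with a $\delta$-rational agent.* In each round the interested party, who knows $\delta$, posts an incentive and observes the agent's policy. Round 0 uses $\Delta=0$ and is not counted. Given a tolerance $\kappa\ge0$, the interested party must stop and return a round $(\Delta,\pi)$ in which $\Delta$ is admissible for $\pi$ and $V_G^\pi(start)\ge OPT_\epsilon-\kappa$.

The case $\delta=0$ is the problem of Zhang and Parkes. As in their work, the cap applies in every round, but spending in a round that is not returned may exceed the budget.

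**Definition 4.** A reward $\widehat R$ with $\|\widehat R\|_\infty\le R_{max}$ is *consistent* if, for every past round $(\Delta,\pi)$, the policy $\pi$ is $\delta$-optimal for $\widehat R+\Delta$. A *candidate* is a triple $(\widehat R,\widehat\Delta,\widehat\pi)$ in which $\widehat R$ is consistent, $\widehat\Delta$ is admissible for $\widehat\pi$, and $\widehat\pi$ is $\epsilon$-strict for $\widehat R+\widehat\Delta$.

The Zhang–Parkes method repeatedly posts the incentive of a candidate whose policy would beat the best admissible round by at least $\kappa$. It stops when there is none. An *elicitation heuristic* is a rule for choosing among these candidates. Their convergence argument extends directly to $\delta>0$.

**Proposition 1** (after Zhang and Parkes 2008). *If $\delta\le\epsilon/2$ and $\kappa>0$, this method solves the problem in at most $(1+8HR_{max}/\epsilon)^n+2H\|G\|_\infty/\kappa$ rounds.*

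*Proof.* The true reward is always consistent, so the stopping rule is correct. If the response is $\widehat\pi$, the best value rises by $\kappa$, which can happen at most $2H\|G\|_\infty/\kappa$ times. Otherwise the response differs from $\widehat\pi$ at some state. There it loses at least $\epsilon$ to $\widehat\pi$ under $\widehat R+\widehat\Delta$, and at most $\delta$ under $R'+\widehat\Delta$ for any $R'$ that remains consistent. Hence $2H\|\widehat R-R'\|_\infty\ge\epsilon/2$. The refuted guesses are therefore $\epsilon/(4H)$-separated points in a cube of side $2R_{max}$. □

## Lower Bound Construction

All of our lower bounds come from one construction. The agent chooses between staying in its current job and going to a new one. It is then given one of $k$ tasks at random and chooses an effort level. The two jobs are almost the same, except that in the new job the agent has a slight hidden preference for effort $z_i$ on task $i$. The interested party can steer the effort levels, but the agent goes only if they are steered close to $z$.

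Fix positive integers $k$, $M$ and $K$, with $M$ dividing $K$, and put

$$\beta=\frac{\gamma H}{4},\qquad\lambda=\frac1{4K},\qquad Z=\Big\{0,\frac1M,\dots,1\Big\}.$$

The effort levels are $p\in\{0,1/K,\dots,1\}$. Their cost is $c(j/K)=(b_1+\dots+b_j)/K$, where

$$b_j=\frac{j}{2K}+\frac{\lceil jM/K\rceil}{2M}-\frac1{4M}\in(0,1).$$

Successive slopes $b_j$ increase by at least $1/(2K)=2\lambda$. If $t=j/K\in Z$, then $b_i\le t-1/(4M)$ for $i\le j$ and $b_i\ge t+1/(4M)$ for $i>j$. Summing slopes gives

$$tp-c(p)\le t^2-c(t)-\frac{|p-t|}{4M}\qquad\text{for all }t\in Z\text{ and all }p.\tag{1}$$

The $4k+3$ states are $start$, $o$, $w$, and $r_i,h_i,x_i,y_i$ for $1\le i\le k$. The states $o,w,x_i,y_i$ are absorbing. At $start$, the action `stay` leads to a uniformly random $r_i$, and `go` leads to a uniformly random $h_i$. The actions at $r_i$ and $h_i$ are the effort levels, with these transition probabilities:

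| Effort $p$ at | to $x_i$ | to $y_i$ | to $w$ | to $o$ |
|---|---|---|---|---|
| $r_i$ | $p/4$ | $0$ | $c(p)/4$ | the rest |
| $h_i$ | $p/4$ | $\lambda p/2$ | $(c(p)+\lambda p^2)/4$ | the rest |

For a hidden vector $z\in Z^k$, the agent's reward is zero except for

$$R_z(w)=-2,\qquad R_z(y_i)=z_i-1,\qquad R_z(h_i)=-1+\beta\lambda(M^{-2}-z_i^2).$$

Any $R_{max}\ge2H$ bounds these rewards. Let $G$ be one at each $h_i$ and zero elsewhere, so a policy is worth $\gamma$ to the interested party if it chooses `go` and zero otherwise. Let $D_{max}=H$, so every incentive is admissible.

Given $\Delta$, define

$$u_i=\Delta(x_i)-\Delta(o),\qquad\mu=2-\Delta(w)+\Delta(o)\ge1,\qquad d_i=1-\Delta(y_i)+\Delta(o)\ge0.$$

An absorbing state is worth $H$ times its reward. The optimal Q function for $R_z+\Delta$ therefore satisfies

$$Q(r_i,p)=\Delta(r_i)+\gamma H\Delta(o)+\beta\,[u_ip-\mu c(p)],\tag{2}$$

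$$Q(h_i,p)=R_z(h_i)+\Delta(h_i)+\gamma H\Delta(o)+\beta\,[\phi_i(p)+2\lambda z_ip],\tag{3}$$

where $\phi_i(p)=(u_i-2\lambda d_i)p-\mu(c(p)+\lambda p^2)$. Neither (2) nor $\phi_i$ depends on $z$. Subtracting,

$$Q(h_i,p)-Q(r_i,p)=\beta\lambda\,[M^{-2}-(p-z_i)^2]-[1-\Delta(h_i)+\Delta(r_i)]-\beta\lambda\,[2d_ip+(\mu-1)p^2].\tag{4}$$

The last two brackets are nonnegative for every incentive.

We first check that an interested party who knows $z$ can make the agent go.

**Lemma 1.** *If $\epsilon\le\gamma\beta/(4KM^2)$, then $OPT_\epsilon=\gamma$ for every $z$.*

*Proof.* Pay $z_i$ at $x_i$, one at $w$ and at every $y_i$ and $h_i$, and zero elsewhere. Then $u_i=z_i$, $\mu=1$, and the last two brackets of (4) vanish. By (1) and (2), effort $z_i$ is best at $r_i$ by a margin of at least $\beta/(4KM)$. The right side of (4) is maximized at $p=z_i$, so the same holds at $h_i$. Finally, `go` beats `stay` by $\gamma\beta\lambda/M^2=\gamma\beta/(4KM^2)$. □

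Next, the agent loses little by ignoring $z$ when it chooses its effort. Let $\bar p_i$ be the smallest maximizer of $\phi_i$, which depends only on $\Delta$.

**Lemma 2.** *Some optimal action $p_i$ at $h_i$ lies in $\{\bar p_i,\bar p_i+1/K\}$, and $Q(h_i,p_i)-Q(h_i,\bar p_i)\le\beta/(2K^2)$.*

*Proof.* Since $\mu\ge1$, the slopes of $\phi_i$ between consecutive effort levels fall by at least $2\lambda$ at each step. The slopes before $\bar p_i$ are nonnegative. The first slope after it is at most zero, and all later slopes are at most $-2\lambda$. The term $2\lambda z_ip$ in (3) raises each slope by an amount in $[0,2\lambda]$. So only the first step after $\bar p_i$ can become profitable, and it gains at most $2\beta\lambda/K=\beta/(2K^2)$. □

Call an interaction *masked* if two conditions hold. First, the agent chooses `go` only when `go` is an optimal action. Second, once the method's random choices are fixed, any two hidden vectors produce the same observations for as long as both produce `stay`.

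**Lemma 3.** *In a masked interaction with $z$ uniform on $Z^k$, the probability that the agent chooses `go` in any of rounds $0,\dots,T$ is at most $(T+1)(10/M)^k$.*

*Proof.* Fix $\Delta$. By (4),

$$V^*(h_i)-V^*(r_i)\le Q(h_i,p_i)-Q(r_i,p_i)\le\beta\lambda\,[M^{-2}-(p_i-z_i)^2].$$

If `go` is optimal, the left sides have a nonnegative sum, so $\sum_i(p_i-z_i)^2\le k/M^2$. Lemma 2 and $K\ge M$ then give $\|\bar p-z\|_2\le2\sqrt k/M$. Thus $Mz$ is an integer point within distance $2\sqrt k$ of $M\bar p$. The number of such points is at most

$$\sum_{j\in\mathbb Z^k}e^{(4k-\|j-M\bar p\|_2^2)/8}\le\big(e^{1/2}(1+\sqrt{8\pi})\big)^k<10^k.$$

Here we used that the sum of a nonnegative unimodal function over the integers is at most its maximum plus its integral.

Now fix the method's random choices. All hidden vectors that have produced only `stay` before round $t$ face the same incentive in round $t$. At most $10^k$ of them first produce `go` in that round. Sum over $t$ and divide by $|Z|^k\ge M^k$. □

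We say that a family of agents *forces $T$ rounds* on a method if, for every integer $T'<T$, some member shows the method only policies of value zero in rounds $0,\dots,T'$ with probability greater than $1/2$. By Lemma 3, a masked interaction forces $\frac12(M/10)^k-1$ rounds. When $OPT_\epsilon=\gamma$, such a bound applies to every tolerance $\kappa<\gamma$.

**Theorem 1.** *Let $\gamma\in(0,1)$, $k\ge1$, $\epsilon>0$, and $\delta_1=2^{25}\epsilon^2/(\gamma^3H)$. Suppose $\delta_1\le\delta\le\epsilon$ and $R_{max}\ge2H$. There is an environment with $4k+3$ states and at most $H/\epsilon$ actions per state, and a family of $\delta$-rational agents with $OPT_\epsilon=\gamma$, that forces*

$$\tfrac12(\delta/\delta_1)^{k/4}-1$$

*rounds on every randomized method. Each agent's response is a fixed function of the current incentive.*

*Proof.* The hypothesis $\delta_1\le\epsilon$ gives $\delta\le\epsilon\le2^{-23}\beta$. Hence there is a power of two $K\ge2$ with

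$$\frac{\beta}{2\delta}\le K^2<\frac{2\beta}{\delta}.$$

Since $\delta\ge\delta_1$, the number of actions is $K+1\le2\sqrt{2\beta/\delta_1}\le H/\epsilon$.

Let $M_0=\sqrt{\gamma\beta/(4K\epsilon)}$. The two bounds on $K$ give

$$M_0^2\le\frac{\beta}{4K\delta}\le K,\qquad M_0^4>\frac{\gamma^2\beta\delta}{32\epsilon^2}=2^{18}\,\frac{\delta}{\delta_1}.$$

Let $M$ be the largest power of two not exceeding $M_0$. Then $M$ divides $K$, Lemma 1 applies, and $M^4>2^{14}\delta/\delta_1>10^4\,\delta/\delta_1$.

The agent with reward $R_z$ plays the smallest optimal effort at each $r_i$ and plays $\bar p_i$ at each $h_i$. At $start$ it plays an optimal action, preferring `stay` in a tie. By Lemma 2 it loses at most $\beta/(2K^2)\le\delta$ at $h_i$. It loses at most $\gamma\delta$ at $start$ and nothing elsewhere, so it is $\delta$-rational. Only its action at $start$ depends on $z$. The interaction is therefore masked, and Lemma 3 gives the result. □

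## Active Indirect Elicitation with Sweeps

We now match Theorem 1 from above. Rather than identify $R$, we measure the cost of each action that the agent has been seen to take, and then test whether it can be drawn into taking another.

Let $\pi_0$ be the response in round 0, and define

$$\alpha_R(s,a)=Q_R^{\pi_0}(s,a)-V_R^{\pi_0}(s),$$

which is linear in $R$. To *sweep* a past round $(\Delta,\pi)$ in $N$ steps is to post $(j/N)\Delta$ for $j=1,\dots,N-1$.

**Lemma 4.** *After $(\Delta,\pi)$ has been swept, any two consistent rewards $R,R'$ satisfy*

$$|\alpha_R(s,\pi(s))-\alpha_{R'}(s,\pi(s))|\le2H/N+4N\delta\qquad\text{for all }s.$$

*Proof.* Let $\pi_j$ be the response to $(j/N)\Delta$, with $\pi_N=\pi$. Fix $s$ and put $e_j=V_\Delta^{\pi_j}(s)-V_\Delta^{\pi_{j-1}}(s)$, which is known to the interested party. For any consistent $R$, the $\delta$-optimality of $\pi_j$ and of $\pi_{j-1}$ in their own rounds gives

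$$-\frac jNe_j-\delta\;\le\;V_R^{\pi_j}(s)-V_R^{\pi_{j-1}}(s)\;\le\;-\frac{j-1}Ne_j+\delta.$$

Summing over $j$ confines $V_R^\pi(s)-V_R^{\pi_0}(s)$ to an interval that does not depend on $R$. Its length is $\frac1N\sum_je_j+2N\delta$, which is at most $H/N+2N\delta$ because the sum telescopes. Finally,

$$\alpha_R(\cdot,\pi(\cdot))=(I-\gamma P_\pi)(V_R^\pi-V_R^{\pi_0}),$$

and $\|I-\gamma P_\pi\|_\infty\le2$. □

Each sweep measures directly against $\pi_0$, so errors do not accumulate from one discovered action to the next.

Let $E$ be a set of state-action pairs that includes those of $\pi_0$. A policy *lies in $E$* if all of its pairs do. Let $V_r^E$ be the optimal value function of the MDP restricted to $E$, and define

$$\|R\|_E=\max_{(s,a)\in E}|\alpha_R(s,a)|,\qquad\Gamma_r(s,a)=r(s)+\gamma P_{s,a}V_r^E-V_r^E(s).$$

Thus $\Gamma_r(s,a)$ is the gain from using $a$ once at $s$ and keeping to $E$ afterwards. The next lemma shows that measurements on $E$ determine this gain approximately, up to an unknown constant that does not depend on the incentive. We can therefore find the incentive that best promotes an unseen action without knowing what the action costs.

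**Lemma 5.** *Suppose $\|R-R'\|_E\le\xi$. For every incentive $\Delta$, every pair $(s,a)$, and every policy $\pi$ lying in $E$, both*

$$\Gamma_{R+\Delta}(s,a)-\Gamma_{R'+\Delta}(s,a)$$

*and*

$$\big[Q^\pi_{R+\Delta}(s,a)-V^\pi_{R+\Delta}(s)\big]-\big[Q^\pi_{R'+\Delta}(s,a)-V^\pi_{R'+\Delta}(s)\big]$$

*are within $(1+\gamma)H\xi$ of $\alpha_R(s,a)-\alpha_{R'}(s,a)$.*

*Proof.* Put $W_R^\pi=V_{R+\Delta}^\pi-V_R^{\pi_0}$. Then $(I-\gamma P_\pi)W_R^\pi=\Delta+\alpha_R(\cdot,\pi(\cdot))$, so $\|W_R^\pi-W_{R'}^\pi\|_\infty\le H\xi$. The second claim follows from the identity

$$Q^\pi_{R+\Delta}(s,a)-V^\pi_{R+\Delta}(s)=\alpha_R(s,a)+\Delta(s)+\gamma P_{s,a}W_R^\pi-W_R^\pi(s).$$

For the first claim, replace $W_R^\pi$ by its pointwise maximum over policies lying in $E$. The right side becomes $\Gamma_{R+\Delta}(s,a)$, and taking maxima preserves the bound $H\xi$. □

Algorithm 1 uses the parameters

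$$\eta=\frac{\epsilon}{8H^2},\qquad\rho=\max\{\eta,\,8\sqrt{H\delta}\},\qquad N=\lceil4H/\rho\rceil.$$

**Algorithm 1** Elicitation with sweeps

1. Let $E$ be the set of pairs of $\pi_0$.
2. Begin an epoch, and fix for its duration the current sets of consistent rewards and candidates. If there is no candidate, return round 0.
3. Choose a maximal set $X$ of consistent rewards whose pairwise $\|\cdot\|_E$ distances exceed $\eta$.
4. For each $R^\circ\in X$ and each $(s,a)\notin E$, post the incentive $\widehat\Delta$ of a candidate that maximizes $\Gamma_{R^\circ+\widehat\Delta}(s,a)$.
5. For each $R^\circ\in X$, consider the candidates with $\widehat\pi$ lying in $E$ and $\|\widehat R-R^\circ\|_E\le\eta$. If there are any, post the incentive of one that maximizes $V_G^{\widehat\pi}(start)$.
6. If some response $\pi$ in this epoch does not lie in $E$, sweep one such round in $N$ steps, add the pairs of $\pi$ to $E$, and go to step 2.
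7. Otherwise return the admissible round of highest value.

The maxima exist because the set of candidates is compact. Outside the sweeps, every incentive posted comes from a candidate of the current epoch.

**Theorem 2.** *Let $0<\epsilon\le1$, $0\le\delta\le\epsilon/(4H)$, and $\delta_0=2^{-12}\epsilon^2/H^5$. For every environment, budget and $\delta$-rational agent, Algorithm 1 solves the problem with $\kappa=0$ in at most*

$$m^2B+64mH^3/\epsilon$$

*rounds, where $B=1$ if $\delta\le\delta_0$ and $B=(9\delta/\delta_0)^{n/2}$ otherwise.*

*Proof.* We first count rounds. The hypotheses give $\rho\le4H$, so $4H/\rho\le N\le8H/\rho$. Since $\rho^2\ge64H\delta$, the bound in Lemma 4 is at most $\rho/2+32H\delta/\rho\le\rho$. Also $\alpha_R$ vanishes on the pairs of $\pi_0$. So in every epoch the consistent rewards have diameter at most $\rho$ in $\|\cdot\|_E$.

If $\delta\le\delta_0$, then $\rho=\eta$ and $|X|=1$. Otherwise $\rho/\eta=\sqrt{\delta/\delta_0}>1$. The linear map $R\mapsto\alpha_R|_E$ has an image of dimension at most $n$. In that image, the balls of radius $\eta/2$ around the points of $X$ are disjoint and fit in a ball of radius $\rho+\eta/2$. Comparing volumes gives $|X|\le(1+2\rho/\eta)^n\le B$.

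Every epoch but the last enlarges $E$, so there are at most $m$ epochs. Each uses at most $mB$ rounds in steps 4 and 5, and fewer than $N\le64H^3/\epsilon$ rounds in step 6. This gives the stated count.

For correctness we may assume that some pair $(\Delta^*,\pi^*)$ attains $OPT_\epsilon$. With $R$ the true reward, $(R,\Delta^*,\pi^*)$ is a candidate in every epoch. Consider the last epoch, in which every response lies in $E$. By maximality, some $R^\circ\in X$ has $\|R-R^\circ\|_E\le\eta$.

We claim that $\pi^*$ lies in $E$. Suppose not, and let $F=V^*_{R+\Delta^*}-V^E_{R+\Delta^*}$. Strictness gives $F\ge\epsilon$ at any state where $\pi^*$ uses a pair outside $E$. Let $s$ maximize $F$ and let $a=\pi^*(s)$. Then

$$\Gamma_{R+\Delta^*}(s,a)=F(s)-\gamma P_{s,a}F\ge(1-\gamma)F(s)\ge\epsilon/H.$$

Pairs in $E$ have nonpositive gain, so $(s,a)\notin E$. Let $\widehat\Delta$ be the incentive posted in step 4 for $R^\circ$ and $(s,a)$, so that $\Gamma_{R^\circ+\widehat\Delta}(s,a)\ge\Gamma_{R^\circ+\Delta^*}(s,a)$. Apply Lemma 5 at $\widehat\Delta$ and at $\Delta^*$. The term $\alpha_R(s,a)-\alpha_{R^\circ}(s,a)$ cancels, leaving

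$$\Gamma_{R+\widehat\Delta}(s,a)\ge\Gamma_{R+\Delta^*}(s,a)-4H\eta\ge\frac{\epsilon}{2H}>\delta.$$

It follows that $V^*_{R+\widehat\Delta}(s)>V^E_{R+\widehat\Delta}(s)+\delta$. The response to $\widehat\Delta$ then cannot lie in $E$. This contradiction proves the claim.

Thus $(R,\Delta^*,\pi^*)$ is eligible in step 5 for $R^\circ$. The candidate $(\widehat R,\widehat\Delta,\widehat\pi)$ chosen there has $V_G^{\widehat\pi}(start)\ge OPT_\epsilon$ and $\|R-\widehat R\|_E\le2\eta$. By Lemma 5, each $(s,a)\in E$ with $a\ne\widehat\pi(s)$ satisfies

$$Q^{\widehat\pi}_{R+\widehat\Delta}(s,a)-V^{\widehat\pi}_{R+\widehat\Delta}(s)\le-\epsilon+2\eta+2(1+\gamma)H\eta=-\epsilon+4H\eta\le-\epsilon/2.$$

So every other policy lying in $E$ loses at least $\epsilon/2>\delta$ at some state. The response lies in $E$, so it is $\widehat\pi$. This round is admissible and has value at least $OPT_\epsilon$. □

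Together, the bounds locate the threshold.

**Corollary 1.** *Fix $\gamma$, $R_{max}\ge2H$ and $\kappa\in(0,\gamma)$. For $0<\epsilon\le1$, $\delta\le\epsilon/2$ and $n\ge7$, let $T$ be the least number of rounds in which some method succeeds with probability at least $1/2$ on every instance with at most $n$ states, at most $H/\epsilon$ actions per state, and $\|G\|_\infty\le1$. There are positive constants $c_1<c_2$, depending only on the fixed parameters, such that*

$$T\le\mathrm{poly}(n,1/\epsilon)\qquad\text{if }\delta\le c_1\epsilon^2,$$

$$(\delta/\epsilon^2)^{c_1n}\le T\le\mathrm{poly}(n,1/\epsilon)\,(\delta/\epsilon^2)^{c_2n}\qquad\text{if }\delta\ge c_2\epsilon^2.$$

*Proof.* The lower bound is Theorem 1 with $k=\lfloor(n-3)/4\rfloor\ge n/10$. For $\delta\le\epsilon/(4H)$ the upper bounds follow from Theorem 2. For larger $\delta$ we have $1/\epsilon<4H\delta/\epsilon^2$, and Proposition 1 applies. Taking $c_1$ small and $c_2$ large absorbs the constant factors. □

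## Limits with a Perfectly Rational Agent

When $\delta=0$, Algorithm 1 takes polynomially many rounds. It uses observations at states that the agent does not visit, and its sweeps post incentives that need not belong to any candidate. We show that both features are necessary.

Throughout this section, let $R_{max}\ge2H$, $k\ge1$, and $0<\epsilon\le\epsilon_1=2^{-20}\gamma^2H$. We use the lower bound construction with

$$M=\Big\lfloor\Big(\frac{\gamma\beta}{32\epsilon}\Big)^{1/3}\Big\rfloor,\qquad K=8M.$$

Lemma 1 applies, and $M^3\ge2^{10}\epsilon_1/\epsilon$. A masked interaction therefore forces

$$T_0=\tfrac12(\epsilon_1/\epsilon)^{k/3}-1$$

rounds.

**Theorem 3.** *Suppose the interested party observes a response only at the states it reaches from $start$ with positive probability. There is an environment with $4k+3$ states, and a family of perfectly rational agents with $OPT_\epsilon=\gamma$, that forces $T_0$ rounds on every randomized method.*

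*Proof.* Let the agent break ties in favor of `stay` and of smaller effort. When it stays, no $h_i$ is visited. By (2), its actions at the $r_i$ do not depend on $z$. The interaction is masked. □

### Elicitation Heuristics

We return to observing the whole policy, as Zhang and Parkes do. Each of their heuristics, including two-sided slack maximization, posts the incentive of a candidate. Candidates may use any consistent reward, including rewards outside our family, so we must control all of them. We do so by adding states at which strictness alone restricts the incentive.

**Theorem 4.** *There is an environment with $5k+7$ states, and a family of perfectly rational agents with $OPT_\epsilon=\gamma$, that forces $T_0$ rounds on every randomized method that posts only the incentives of candidates. In particular, this holds for the Zhang–Parkes method with slack $\epsilon$ under every elicitation heuristic.*

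*Proof.* Add absorbing states $o'$ and $w'$, with agent rewards $0$ and $-2$. Also add the following $k+2$ *guard* states, each with agent reward zero.

- For each $(s^+,s^-)\in\{(o',o),(w,w')\}$ there is a guard with actions $a\in\{0,1,3\}$. Action $a$ leads to $s^+$ with probability $a\epsilon/(2\gamma H)$ and otherwise to $s^-$.
- For each $i$ there is a guard $g_i$ with actions $t\in Z$. Put $\theta=2M^2\epsilon/(\gamma H)\le1$. Action $t$ leads to $x_i$ with probability $\theta t$, to $o'$ with probability $\theta(1-t^2)/2$, and otherwise to $o$.

Let $G$ be zero on the new states. No original state leads to a new one, so (2)–(4) and Lemmas 2 and 3 are unaffected. The agent breaks ties by a fixed order that puts $a=1$ first at the first two guards and $t=1/M$ first at each $g_i$. In round 0 all actions at each guard are tied, so it takes these actions.

Let $\widehat R$ be consistent. At each of the first two guards, the Q value under $\widehat R$ is affine in $a$ and is maximized at the interior action $a=1$. Hence $\widehat R(o')=\widehat R(o)$ and $\widehat R(w)=\widehat R(w')$. The Q value at $g_i$ is then affine in $t$, and the same reasoning gives $\widehat R(x_i)=\widehat R(o)$.

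Now let $(\widehat R,\Delta,\widehat\pi)$ be a candidate. At the guard for $(s^+,s^-)$, the Q value under $\widehat R+\Delta$ is a constant plus $a\epsilon D/2$, where $D=\Delta(s^+)-\Delta(s^-)\in[-1,1]$. The best action leads the second best by $\epsilon D$ if $D\ge0$, and by $\epsilon|D|/2$ otherwise. So $\epsilon$-strictness holds there exactly when $D=1$. This forces

$$\Delta(o')=\Delta(w)=1,\qquad\Delta(o)=\Delta(w')=0.$$

The Q value at $g_i$ is now a constant minus $M^2\epsilon\,(t-\Delta(x_i))^2$. If $\Delta(x_i)$ is at distance $\ell$ from $Z$, the best action leads the second best by

$$M^2\epsilon\,[(1/M-\ell)^2-\ell^2]=\epsilon(1-2M\ell).$$

So $\epsilon$-strictness holds at $g_i$ exactly when $\Delta(x_i)\in Z$. The incentive of Lemma 1, extended by paying one at $o'$ and zero at the other new states, meets all of these conditions. Thus $OPT_\epsilon=\gamma$ still holds.

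It remains to check that the interaction is masked. The agent's actions at the guards and at the $r_i$ never depend on $z$. In round 0, (3) is strictly decreasing in $p$, so the agent plays $0$ at $h_i$. In every later round, $u_i\in Z$, $\mu=1$ and $d_i\in[0,1]$. By (3), the agent at $h_i$ then maximizes

$$u_ip-c(p)+\lambda\,[2(z_i-d_i)p-p^2].$$

The bracket is 4-Lipschitz on $[0,1]$, and $4\lambda=1/(8M)<1/(4M)$. By (1), the unique maximizer is $p=u_i$, whatever $z$ is. □

## Discussion: Precision in Environment Design

When the reward is known, the slack needs only to exceed the agent's error. When the reward must be elicited quickly, our results call for a slack on the order of the square root of that error in the worst case. Several questions remain open.

- **Few actions.** The instances in Theorem 1 have about $\delta^{-1/2}$ effort levels. We do not know where the threshold lies when every state has two actions.
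- **Long horizons.** The thresholds $\delta_0$ and $\delta_1$ agree up to a constant only for fixed $\gamma$. As $\gamma\to1$ they differ by a factor of order $H^4$. We have not optimized the numerical constants.
- **Random errors.** The agents in Theorem 1 err systematically. Errors drawn from a known distribution might be averaged out.
- **Typical instances.** Theorem 4 uses exact ties, and the requirement of strictness at states that are never visited. It would be useful to find conditions under which the Zhang–Parkes heuristics are provably as fast as their experiments suggest.

## Conclusions

For a fixed discount factor and $O(1/\epsilon)$ actions per state, the number of rounds needed for value-based policy teaching changes from polynomial to exponential when the agent's error passes $\Theta(\epsilon^2)$. Above this threshold we have given matching bounds, up to the constant in the exponent and a polynomial factor. Below it, the exponential bound of Zhang and Parkes can be replaced by a polynomial one. Even for a perfectly rational agent, doing so in the worst case requires observing states that the agent does not visit and posting incentives that their method cannot propose.
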